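# A Short Proof of Matrix Concentration Inequalities for Sensor Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calle and Bopardikar proved one-sided concentration inequalities (CIs) for a sum of independent and identically distributed (i.i.d.) positive semi-definite (p.s.d.) random matrices, each bounded by a fixed multiple of its mean. Their proof imports the Ahlswede–Winter bound, which rests on the Golden–Thompson inequality. We give a short, self-contained proof of their theorem, with the same constants and the same range of parameters. The key step bounds the expectation of a product of the summands by inserting an averaging projection before the first and after the last occurrence of each summand. Submultiplicativity of the operator norm then reduces the problem to a scalar binomial variable. The proof uses neither the Golden–Thompson inequality, nor Lieb's concavity theorem, nor Hölder's inequality for Schatten norms.

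**Keywords:** Concentration inequalities, Moment method, Random matrices, Sensor selection

## I. Introduction

When the sensors of a Kalman filter are drawn with replacement from a pool of candidates, the information they supply is a sum of i.i.d. p.s.d. random matrices. A semi-definite bound on this sum yields a semi-definite bound on the estimation error covariance [2]. Calle and Bopardikar [1] sharpened such guarantees with a pair of one-sided matrix CIs. This is their main theorem, restated below as Theorem 1.

The scalar Chernoff argument factors the exponential of a sum, and this step fails for matrices that do not commute. Ahlswede and Winter (AW) [3] repaired it with the Golden–Thompson inequality, and [1] follows their route. Tropp [4] used Lieb's concavity theorem instead; see [5] for a recent survey. Other approaches use exchangeable pairs [6], or symmetrization and the matrix Khintchine inequality [7].

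The result closest to ours is due to Boedihardjo [8]. He showed that, given bounds on the norms of independent p.s.d. summands and of their means, the trace moments of the sum are largest for Bernoulli multiples of the identity. His proof uses Hölder's inequality for Schatten norms and a chain of trace inequalities. We make the same comparison, but in operator norm and without those tools.

Two further ideas in our proof have precedents. Cauchy–Schwarz bounds for noncommuting products with repeated indices appear in the work of Buchholz [9] and of Bordenave and Collins [10, Sec. 4], and our Lemma 1 is an estimate of that kind. Treating a random matrix as a deterministic multiplication operator is the starting point of Heidary [11] and of Bandeira et al. [12]. The latter also announce Bernstein-type inequalities by operator methods, in work that we have not seen. Multiplication operators and averaging projections are likewise standard for Markov chains. A recent example is [13], whose matrix result still relies on a Golden–Thompson inequality.

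*Contributions:* Our contribution is a proof, which we have not found in the literature. First, we bound the expectation of any product of independent p.s.d. contractions, with repetitions allowed, using only basic properties of the operator norm. Second, we deduce that the moments of their sum are dominated by binomial moments. Third, we obtain both CIs of [1], at full strength, from this one comparison. The Appendix contains the entire argument and relies on none of the works cited.

## II. Preliminaries

### A. Notation

All matrices are real, and $I_n$ is the identity of order $n$. For symmetric matrices, $X\preceq X'$ means that $X'-X$ is p.s.d. We write $[\gamma]:=\{1,\dots,\gamma\}$, and $\log$ is the natural logarithm. The operator norm of a matrix, or of a bounded operator on a Hilbert space, is $\|\cdot\|$. It satisfies

$$
\|TT'\|\le\|T\|\,\|T'\|,\qquad \|T\|^2=\|T^*\|^2=\|T^*T\|. \tag{1}
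$$

### B. Statistical Properties

Throughout, $Z$ is a $d\times d$ p.s.d. random matrix with finite mean, and $Z_1,\dots,Z_\gamma$ are independent copies of it. The mean $\mathbb E[Z]$ may be singular. The support of $Z$ is finite in [1], but we do not need this assumption.

### C. Sampling Policy and Kalman Filtering

In the application, candidate sensor $j$ has output vector $c_j\in\mathbb R^d$ and noise variance $\sigma_j^2>0$. Each of $\gamma$ independent draws picks it with probability $p_j$, in which case the corresponding summand is $\sigma_j^{-2}c_jc_j^T$. For a state matrix $A$ and a positive definite process noise covariance $Q$, put

$$
f(\Lambda,\Xi):=\big((A\Lambda A^T+Q)^{-1}+\Xi\big)^{-1}
$$

for p.s.d. $\Lambda$ and $\Xi$. The filtered error covariance obeys $P_{t+1}=f(P_t,\sum_{i}Z_i)$, starting from a p.s.d. matrix $P_0$.

### D. Problem Statement

We seek a proof of [1, Theorem 1] from first principles that loses nothing in the constants or the admissible parameters.

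## III. Main Results

### A. Matrix Concentration Inequalities

We begin with the theorem to be proved.

**Theorem 1** (Calle and Bopardikar [1]). *Suppose that $Z\preceq\rho\,\mathbb E[Z]$ almost surely, where $\rho\ge1$. Take $\zeta\in[0,1]$ with $\zeta^2<\rho$, and put $r:=1-\zeta^2/\rho$. If $\delta\in(0,1)$ and $\epsilon\in(0,2]$ satisfy*

$$
r\gamma\epsilon^2/\rho=4\log(d/\delta), \tag{2}
$$

*then*

$$
\mathbb P\Big[(1-r\epsilon)\,\gamma\,\mathbb E[Z]\preceq\sum_{i\in[\gamma]}Z_i\Big]\ge1-\delta, \tag{3}
$$

$$
\mathbb P\Big[\sum_{i\in[\gamma]}Z_i\preceq(1+r\epsilon)\,\gamma\,\mathbb E[Z]\Big]\ge1-\delta. \tag{4}
$$

We derive it from the following comparison.

**Theorem 2.** *Let $q\in[0,1]$, and let $Y_1,\dots,Y_\gamma$ be independent symmetric $n\times n$ random matrices with*

$$
0\preceq Y_i\preceq I_n\ \text{ almost surely},\qquad \mathbb E[Y_i]\preceq qI_n. \tag{5}
$$

*Put $S:=\sum_{i\in[\gamma]}Y_i$, and let $B$ be binomial with parameters $\gamma$ and $q$. Then, for every integer $k\ge0$,*

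$$
\|\mathbb E[S^k]\|\le\mathbb E[B^k]. \tag{6}
$$

*Consequently, for all $\lambda\in[0,1]$ and $\tau\ge0$,*

$$
\mathbb P\big[S\npreceq(\gamma q+\tau)I_n\big]\le n\,e^{-\lambda\tau+\lambda^2\gamma q(1-q)}. \tag{7}
$$

Equality holds in (6) when each $Y_i$ is $I_n$ times a Bernoulli variable of mean $q$. Taking traces in (6) recovers the comparison of [8] for summands with common bounds.

Next, we comment on the factor $\zeta$. After normalization, the upper bound (4) corresponds to $q=1/\rho$, and the lower bound (3) to $q=1-1/\rho$. The Bernoulli variance $q(1-q)$ is the same in both cases, so one computation covers both. The quantity $r/\rho$ is an upper bound on this variance, and it is exact at $\zeta=1$. This agrees with the numerical finding in [1] that $\zeta=1$ gives the tightest bounds.

### B. Sensor Selection for State Estimation

The covariance guarantees follow by the monotonicity argument of [2], which we recall for completeness.

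**Corollary 1.** *In the setting of Section II-C, assume the hypotheses of Theorem 1 and $r\epsilon<1$. Starting from $L_0=U_0=P_0$, define*

$$
L_{t+1}:=f\big(L_t,(1+r\epsilon)\gamma\,\mathbb E[Z]\big),\qquad U_{t+1}:=f\big(U_t,(1-r\epsilon)\gamma\,\mathbb E[Z]\big).
$$

*Then each of the events $\{L_t\preceq P_t\text{ for all }t\}$ and $\{P_t\preceq U_t\text{ for all }t\}$ has probability at least $1-\delta$.*

*Proof.* Inversion reverses the order of positive definite matrices. Hence $f$ is nondecreasing in its first argument and nonincreasing in its second. By induction on $t$, the event in (4) implies the first event, and the event in (3) implies the second. ∎

Under the detectability assumptions of [1], the recursions converge, and letting $t\to\infty$ gives the steady-state bounds of [1, Corollary 2].

## IV. Comparison

The proofs of matrix CIs differ mainly in how they handle noncommuting summands. The table lists what each route needs for that step.

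| Route | Tools for noncommuting summands |
|---|---|
| AW [3], followed in [1] | Golden–Thompson inequality, usually proved from the Lie product formula and an inequality for traces of powers of products [14] |
| Tropp [4] | Lieb's concavity theorem and operator monotonicity of the logarithm |
| Mackey et al. [6] | An exchangeable pair, a mean value trace inequality, and a differential inequality |
| Tropp [7], for expected norms | Symmetrization and the matrix Khintchine inequality, proved through a trace inequality |
| Boedihardjo [8], for trace moments | Hölder's inequality for Schatten norms and further trace inequalities |
| This work | The norm rules (1), and the fact that averaging over one variable commutes with multiplication by another |

The AW argument is also brief if the Golden–Thompson inequality is taken for granted, but that inequality carries the difficulty. In [1], it lies behind the first of five auxiliary lemmas, which is quoted without proof. Here its place is taken by Lemma 1, which is proved in full in a few lines. Our only use of the trace is to place it between the largest eigenvalue of an $n\times n$ p.s.d. matrix and $n$ times that eigenvalue.

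Some of the other routes give more. In particular, the bounds of [4] depend on the sum of the means, whereas (5) bounds each mean separately. For the i.i.d. summands of Theorem 1, this makes no difference.

## V. Conclusion

We proved the matrix CIs of [1] by comparing each term in a matrix moment with the corresponding term in a binomial moment. The argument keeps all constants, covers singular means, and does not need finite support. A natural next question is whether an equally short argument handles sensors drawn without replacement, where the summands are dependent.

## Appendix

We prove one lemma, then Theorem 2, and finally Theorem 1.

**Lemma 1.** *Let $Y_1,\dots,Y_\gamma$ be as in Theorem 2. If the indices $i_1,\dots,i_k\in[\gamma]$, with $k\ge1$, take exactly $m$ distinct values, then*

$$
\|\mathbb E[Y_{i_1}\cdots Y_{i_k}]\|\le q^m.
$$

*Proof.* Let $\mathcal H$ be the space of square-integrable $\mathbb R^n$-valued functions of $(Y_1,\dots,Y_\gamma)$, with inner product $\langle g,h\rangle:=\mathbb E[g^Th]$. Each $Y_i$ acts on $\mathcal H$ by multiplication, as a self-adjoint operator of norm at most $1$. Let $E_i$ be the operator that averages over the $i$-th variable and holds the others fixed. By independence, $E_i$ is an orthogonal projection, and it commutes with $Y_j$ and $E_j$ for all $j\ne i$.

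Since $E_ig$ does not depend on the $i$-th variable, we have $E_iY_i^sE_i=\mathbb E[Y_i^s]\,E_i$ for $s=1,2$. Also, (5) gives $0\preceq\mathbb E[Y_i^2]\preceq\mathbb E[Y_i]\preceq qI_n$. Hence, by (1),

$$
\|E_iY_iE_i\|\le q,\qquad \|E_iY_i\|=\|Y_iE_i\|=\|E_iY_i^2E_i\|^{1/2}\le\sqrt q. \tag{8}
$$

Take unit vectors $u,v\in\mathbb R^n$ and regard them as constant functions in $\mathcal H$. Then

$$
u^T\,\mathbb E[Y_{i_1}\cdots Y_{i_k}]\,v=\langle u,\,Y_{i_1}\cdots Y_{i_k}v\rangle. \tag{9}
$$

For each index $i$ that occurs, in turn, insert $E_i$ immediately before the first $Y_i$ and immediately after the last $Y_i$. This does not change (9). Indeed, the left copy of $E_i$ commutes with every factor to its left, the right copy commutes with every factor to its right, and $E_i=E_i^*$ fixes both $u$ and $v$. For example, $Y_1Y_2Y_1Y_3Y_1Y_2$ becomes

$$
(E_1Y_1)\,(E_2Y_2)\,Y_1\,(E_3Y_3E_3)\,(Y_1E_1)\,(Y_2E_2).
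$$

An index that occurs once now contributes the factor $E_iY_iE_i$. An index that occurs more than once contributes $E_iY_i$, $Y_iE_i$, and possibly further factors $Y_i$. In either case, (8) shows that the norms of its factors multiply to at most $q$. By submultiplicativity, (9) is at most $q^m$ in absolute value. Taking the supremum over $u$ and $v$ proves the lemma. ∎

*Proof of Theorem 2.* Write $B=b_1+\dots+b_\gamma$, where the $b_i$ are independent Bernoulli variables of mean $q$. The bound $q^m$ in Lemma 1 equals $\mathbb E[b_{i_1}\cdots b_{i_k}]$. Summing over $(i_1,\dots,i_k)\in[\gamma]^k$ gives (6) for $k\ge1$, and the case $k=0$ is trivial.

Since $S$ and $B$ are bounded and $\lambda\ge0$, we may sum the exponential series term by term to get $\|\mathbb E[e^{\lambda S}]\|\le\mathbb E[e^{\lambda B}]$. If $S$ has an eigenvalue above $\gamma q+\tau$, then $\operatorname{tr}e^{\lambda S}\ge e^{\lambda(\gamma q+\tau)}$. Markov's inequality therefore yields

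$$
\mathbb P\big[S\npreceq(\gamma q+\tau)I_n\big]\le e^{-\lambda(\gamma q+\tau)}\operatorname{tr}\mathbb E[e^{\lambda S}]\le n\,e^{-\lambda\tau}\big(\mathbb E[e^{\lambda(b_1-q)}]\big)^{\gamma}.
$$

Finally, $e^x\le1+x+x^2$ for real $|x|\le1$. Thus, for $\lambda\in[0,1]$,

$$
\mathbb E[e^{\lambda(b_1-q)}]\le1+\lambda^2q(1-q)\le e^{\lambda^2q(1-q)},
$$

which proves (7). ∎

*Proof of Theorem 1.* Put $M:=\mathbb E[Z]$. Since $0\preceq Z_i\preceq\rho M$, each $Z_i$ vanishes on the kernel of $M$ almost surely. If $M=0$, there is nothing to prove. Otherwise, restrict all matrices to the range of $M$, which has dimension $n\le d$ and on which $M$ is invertible. The matrices

$$
W_i:=\rho^{-1}M^{-1/2}Z_iM^{-1/2}
$$

satisfy $0\preceq W_i\preceq I_n$ and $\mathbb E[W_i]=\rho^{-1}I_n$.

Set $\tau:=\gamma r\epsilon/\rho$ and $\lambda:=\epsilon/2\in(0,1]$. We apply Theorem 2 twice:

- With $Y_i:=W_i$ and $q:=1/\rho$, the inequality $S\preceq(\gamma q+\tau)I_n$ reads $\rho\sum_iW_i\preceq(1+r\epsilon)\gamma I_n$. This is the event in (4).
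- With $Y_i:=I_n-W_i$ and $q:=1-1/\rho$, it reads $(1-r\epsilon)\gamma I_n\preceq\rho\sum_iW_i$. This is the event in (3).

In both cases $q(1-q)=(1-1/\rho)/\rho\le r/\rho$, because $\zeta^2\le1$. By (7) and (2), each event fails with probability at most

$$
d\exp\Big(-\frac{\gamma r\epsilon^2}{2\rho}+\frac{\gamma r\epsilon^2}{4\rho}\Big)=d\exp\Big(-\frac{\gamma r\epsilon^2}{4\rho}\Big)=\delta. \qquad ∎
$$
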